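# On the optimal rate of whitening by windowing for kernel estimators with arbitrary lags

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62M10, 60F15; secondary 62G08.
*Keywords and Phrases.* Lower bound, nonparametric autoregression, strong approximation, weak dependence, whitening by windowing.

ABSTRACT. A kernel estimator of the conditional mean of a stationary process, given $d$ lagged values, can be paired with an estimator from independent data. Neumann bounded the relative error of such a pairing by $\sqrt{h_d}\log T+T^{-\delta}$. We show that the error is governed by the overlap of the set of lags with its own translates. Suppose that the process is exponentially $\beta$-mixing, that its backward conditional densities and the errors are bounded, and that the kernel is Lipschitz with compact support. Then the kernel sums can be paired with a uniform error of order $\sqrt{TV\log T}+(\log T)^7$, where $V$ is an explicit function of the lags and bandwidths. For a common bandwidth $h$, the first term has relative size $h^{(d-\nu)/2}\sqrt{\log T}$, where $\nu$ is the largest number of pairs of lags with the same positive difference. Unbounded errors are treated under moment conditions, with a larger second term. For every set of lags, the first term is optimal in the worst case, provided that the kernel integrates to one, the bandwidths tend to zero and $Th_1\cdots h_d/\log T\to\infty$.

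## 1. INTRODUCTION

A local smoother uses only the observations that fall into a small window. In a weakly dependent series these are mostly far apart in time, so the smoother behaves almost as it would for independent data. Robinson (1983) proved pointwise results of this kind, and the name "whitening by windowing" is due to Hart (1995). Simultaneous confidence bands and supremum-type tests require a version that holds for the whole estimated curve.

Such versions have been obtained by strong approximation. Neumann and Kreiss (1998) treated autoregressive models. For density estimation, Neumann (1998) matched most of the dependent observations exactly with independent ones. Such a matching is not available for vectors of several lagged values, because these vectors share coordinates. The work closest to ours is Neumann (1997). His Theorem 2.1 concerns the conditional mean given $d$ arbitrary lags and makes no structural assumption on the process. With $H=h_1\cdots h_d$ denoting the product of the bandwidths, it pairs the kernel sums of the time series with those of a regression model, with a uniform error of order

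$$\sqrt{TH}\,\big[\sqrt{h_d}\,\log T+T^{-\delta}\big]. \tag{1.1}$$

Here $\delta>0$ is small. Optimizing his estimate (A.18) gives $(TH)^{-1/(3d+4)}$ for the second term in brackets, up to logarithms.

Much subsequent work concerns Gaussian approximations and limit laws for maximal deviations; for the latter, see Liu and Wu (2010). Dedecker, Merlevède and Rio (2014) approximate the unnormalized multivariate empirical process of an absolutely regular sequence with an error as small as $T^{1/3}$, up to logarithms. For kernel regression with independent data, Cattaneo and Yu (2025) obtain the relative error $(TH)^{-1/(d+2)}$, again up to logarithms. Cattaneo, Masini and Underwood (2025, 2026) extend Yurinskii's coupling to martingales and to higher orders. To our knowledge, the best possible order in (1.1) has not been determined.

In this paper we replace (1.1) by

$$\sqrt{TV\log T}+(\log T)^7 \tag{1.2}$$

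under Neumann's assumptions when the errors are bounded. The quantity $V$, defined in (2.3), measures how likely two windows are to be visited at two given times. It never exceeds $H\min\{h_1,h_d\}$. For a common bandwidth $h$, it is smaller than this by a power of $h$ unless the lags form an arithmetic progression. For unbounded errors, the first term of (1.2) is unchanged under additional local moment conditions, and the second is multiplied by a truncation level. Under Neumann's moment assumption alone, (1.2) holds up to an arbitrarily small power of $T$.

We also show that the first term of (1.2), including its logarithm, cannot be improved in the worst case. This holds for all lags, all kernels with integral one, and all bandwidths that tend to zero with $TH/\log T\to\infty$. We do not claim that the second term is optimal.

Section 2 describes the construction and states the upper bound. Section 3 contains the lower bound. All proofs are collected in the Appendix.

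## 2. WHITENING BY WINDOWING FOR AN ARBITRARY SET OF LAGS

Fix lags $1\le l_1<\dots<l_d$ and put

$$\underline X_t=(X_{t-l_1},\dots,X_{t-l_d}),\qquad m(\underline x)=E(X_t\mid \underline X_t=\underline x),\qquad \varepsilon_t=X_t-m(\underline X_t).$$

The following condition is in force throughout.

**(A1)** $\{X_t:t\in\mathbb Z\}$ is strictly stationary, $E|X_0|<\infty$ and $E\varepsilon_0^2<\infty$. Its $\beta$-mixing coefficients decay exponentially.

We write $\beta(j)$ for the mixing coefficients of $Z_t=(X_t,\underline X_t)$, which also decay exponentially.

The regression model consists of i.i.d. pairs $(\underline Y_t,\eta_t)$ with

$$\underline Y_t\stackrel d=\underline X_0,\qquad E(\eta_t\mid\underline Y_t)=0,\qquad E(\eta_t^2\mid \underline Y_t=\underline x)=E(\varepsilon_0^2\mid\underline X_0=\underline x). \tag{2.1}$$

For instance, $(\underline Y_t,\eta_t)$ may have the law of $(\underline X_0,\varepsilon_0)$. Given bandwidths $h_i\in(0,1]$, let $w(\underline x,\underline y)=\prod_iK((x_i-y_i)/h_i)$. A *pairing* is a joint distribution with prescribed marginals. We seek a pairing of the two samples for which

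$$\Delta_T=\sup_{\underline x\in\mathbb R^d}\Big|\sum_{t=1}^Tw(\underline x,\underline X_t)\varepsilon_t-\sum_{t=1}^Tw(\underline x,\underline Y_t)\eta_t\Big| \tag{2.2}$$

is small. The two sums are the numerators of the stochastic parts of the Nadaraya–Watson estimators.

We use $|\cdot|$ for Euclidean norms and for Lebesgue measure, and $\|\cdot\|_p$ for the $L_p$-norm of a random variable. Constants $C$ and $c$ never depend on $T$ or on the bandwidths.

**2.1. Overlapping windows.** Neumann's embedding runs backward in time and reveals $X_{t-l_d}$ when all later variables are known. It therefore profits only from the smallness of the window in the last coordinate, which accounts for $\sqrt{h_d}$ in (1.1). Two lag vectors may, however, differ in many coordinates. The variables common to $\underline X_0$ and $\underline X_j$, $j\ge1$, correspond to the pairs in

$$\mathcal P_j=\{(i,k):\ l_k-l_i=j\}.$$

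With the convention that an empty product equals one, define

$$\mu_j=\prod_{(i,k)\in\mathcal P_j}\max\{h_i,h_k\},\qquad V_j=H^2/\mu_j,\qquad V=\max_{j\ge1}V_j. \tag{2.3}$$

We call the sets $\prod_i[k_ih_i,(k_i+1)h_i)$, $k_i\in\mathbb Z$, *cells*. Let $\underline X_{0,j}$ list the distinct variables that occur in $\underline X_0$ and $\underline X_j$. For cells $A$ and $B$, the event $\{\underline X_0\in A,\underline X_j\in B\}$ confines the common variable belonging to $(i,k)$ to an interval of length at most $\min\{h_i,h_k\}$. Hence it confines $\underline X_{0,j}$ to a set of volume at most $V_j$.

We have $V_j=H^2$ for $j\ge l_d$. No pair in $\mathcal P_j$ has $i=d$ or $k=1$, so

$$H^2\le V\le H\min\{h_1,h_d\}.$$

**2.2. Pairing through normal vectors.** We represent the kernel sums as linear functionals of one high-dimensional sum $\sum_t\xi_t$. This sum is paired with a normal vector whose covariance is the one that independent summands would produce.

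Let $\{\xi_t\}$ be a centered stationary sequence in $\mathbb R^D$ and put $\Gamma=E\xi_0\xi_0^\top$. We call a square integrable random vector $\zeta_j$ a *corrector for the distance $j$* if

$$E(\zeta_j\xi_0^\top+\xi_0\zeta_j^\top)=E(\xi_0\xi_j^\top+\xi_j\xi_0^\top). \tag{2.4}$$

The next proposition bounds the cost of ignoring the dependence in terms of any sequence of correctors.

**Proposition 2.1.** *Let $\{\xi_t\}$ be strictly stationary and centered, with $|\xi_t|\le R$ and with $\beta$-mixing coefficients at most $c_1e^{-c_2j}$. Let $\zeta_1,\zeta_2,\dots$ be correctors and put $\rho(\theta)=\sum_{j\ge1}\|\langle\theta,\zeta_j\rangle\|_2$. If $T\ge3$ and $2\le p\le c_3\log T$, then $S_T=\xi_1+\dots+\xi_T$ can be paired with $G\sim N(0,T\Gamma)$ so that*

$$\|\langle\theta,S_T-G\rangle\|_p\le C\big[\sqrt{pT}\,\rho(\theta)+R(\log T)^7|\theta|\big]\qquad\text{for all }\theta\in\mathbb R^D.$$

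*The constant depends only on $c_1,c_2,c_3$.*

The proof uses transport along a heat flow, as in Otto and Villani (2000) and Kim and Milman (2012). Writing the velocity as a conditional expectation and estimating it by Gaussian calculus follows Ledoux, Nourdin and Peccati (2015), Bonis (2020) and Fang and Koike (2023). The last two papers use Hermite expansions and hypercontractivity, as we do. The removal of a neighborhood of each summand goes back to Stein (1972).

In our application, $\mathbb R^D$ is an orthogonal sum of spaces $E_A$, one for each cell $A$, of which finitely many are nontrivial. The summands have the form

$$\xi_t=\Phi(\underline X_t)e_t,\qquad |\Phi|\le2^{d/2},\qquad \Phi(\underline x)\in E_A\ \text{ for }\underline x\in A. \tag{2.5}$$

Here $e_t=e(Z_t)$ is bounded and $E(e_t\mid\underline X_t)=0$.

The vector $E(\xi_{-j}\mid Z_0)$ is always a corrector, but in general it is too large for our purpose. We obtain a better one from a Lyapunov equation. This equation is familiar as the linearization of optimal transport between normal laws; see Bhatia, Jain and Lim (2019). Our estimate for its solution is a form of the arithmetic–geometric mean inequality for matrices; compare Bhatia and Davis (1993).

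**Lemma 2.1.** *Assume (2.5), and let*

$$\omega_j=\sup_{A,B}E\big[(|\xi_0|^2+|\xi_j|^2)I(\underline X_0\in A,\underline X_j\in B)\big],$$

*the supremum being over all cells. For every $j\ge1$ there is a corrector such that $\|\langle\theta,\zeta_j\rangle\|_2\le\sqrt{\omega_j}\,|\theta|$ for all cells $A$ and all $\theta\in E_A$.*

To bound the correctors in terms of the bandwidths, we need further assumptions.

**(A2)** There are $C<\infty$ and $q>2$ such that the following hold.

(i) For every $n\geq 0$, the conditional law of $X_{-1}$ given $X_0,\dots,X_n$ has a density bounded by $C$.

(ii) $E[|\varepsilon_0|^qI(\underline X_0\in B)]\le C|B|$ for all Borel sets $B$.

(iii) $E[(\varepsilon_0^2+\varepsilon_j^2)I(\underline X_{0,j}\in B)]\le C|B|$ for all Borel sets $B$ and $1\le j<l_d$.

**(A3)** The kernel $K$ is a Lipschitz function with compact support.

Conditions (A2)(i) and (A3) are Neumann's. By successive conditioning, (A2)(i) bounds the joint density of any fixed number of the variables, also conditionally on later ones. Thus (ii) and (iii) follow from (i) if $\varepsilon_0$ is bounded, and (ii) follows from (i) if $E|X_0|^q<\infty$. No density or variance has to be bounded from below.

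Summing Lemma 2.1 over large distances would cost a logarithm. The following lemma avoids this loss.

**Lemma 2.2.** *Assume (A1), (A2)(i) and (2.5), and let (A2)(ii) hold with $e_0$ in place of $\varepsilon_0$. For every $j\ge l_d$ there is a corrector such that*

$$\|\langle\theta,\zeta_j\rangle\|_2\le CH\beta(j)^{\min\{1,\,q/2-1\}/10}\,|\theta|$$

*for all cells $A$ and all $\theta\in E_A$. The constant depends only on $d$ and the constants in (A2)(i) and (ii).*

For a truncation level $\tau\ge1$, put

$$\chi_T(\tau)=T\tau^{-2}\big\{E[\varepsilon_0^2I(|\varepsilon_0|>\tau)]+E[\eta_1^2I(|\eta_1|>\tau)]\big\}.$$

**Theorem 2.1.** *Assume (A1) to (A3), and let $\lambda>0$. There is a constant $C$ such that, for all $T\ge3$, all bandwidths in $(0,1]$ and all $\tau\ge1$, the time series can be paired with the sample from (2.1) so that*

$$P\Big(\Delta_T>C\big[\sqrt{TV\log T}+\tau(\log T)^7\big]\Big)\le C\big[T^{-\lambda}+\chi_T(\tau)\big]. \tag{2.6}$$

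As in Neumann (1997), $\Delta_T=\tilde O(\alpha_T,T^{-\lambda})$ means that $P(\Delta_T>C\alpha_T)\le CT^{-\lambda}$ for some $C$. If the errors in both models are bounded, then (2.6) gives

$$\Delta_T=\tilde O\big(\sqrt{TV\log T}+(\log T)^7,\ T^{-\lambda}\big).$$

If they have an exponential moment, the same holds with $(\log T)^8$. If they have a moment of order $s>2$, the choice $\tau=T^{1/s}$ makes the right-hand side of (2.6) tend to zero.

Parts of (A2) can be removed at a known price.

**Proposition 2.2.** *Theorem 2.1 remains true after each of the following changes.*

*(a) Conditions (A2)(ii) and (iii) are dropped, and $V$ is replaced by $\tau^2V$.*

*(b) Condition (A2)(iii) is dropped, and $V$ is replaced by $Hh_d$.*

*(c) Conditions (A2)(i) and (ii) are dropped, (iii) is required for all $j\ge1$ with one constant, and $V$ is replaced by $V+H^2(\log T)^2$.*

Part (a) covers the setting of Neumann's theorem, where the errors have moments of all orders. It then gives $\Delta_T=\tilde O(T^\delta[\sqrt{TV}+1],T^{-\lambda})$ for every $\delta>0$, without his assumption on differences of conditional means. Part (c) replaces the condition on conditional densities by one on joint densities, in the spirit of Robinson (1983).

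## 3. OPTIMALITY OF THE RATE

**3.1. A least favorable process.** Fix $j\ge1$. Let $s_t$ be symmetric random signs and let $U_t$ be uniform on $[-1/2,1/2]$, all independent. For a large constant $a$, put

$$X_t=as_t+4s_{t+l_d+j}+2s_{t+l_1-j}+U_t. \tag{3.1}$$

This process is bounded and finitely dependent, and the term $U_t$ ensures (A2)(i). It therefore satisfies (A1) and (A2), as well as Neumann's assumptions on the process.

The vector $\underline X_t$ is independent of $s_t$, but it reveals both $s_{t+j}$ and $s_{t-j}$. We use this to form a linear combination of kernel sums whose main part telescopes for the time series. For independent data no such cancellation occurs.

**Theorem 3.1.** *Assume (A3) and $\int K=1$, and fix $j\ge1$. Let $\{X_t\}$ be given by (3.1), with $a$ sufficiently large depending on $K$, $j$ and the lags. Let the model (2.1) satisfy $\sup_{\underline x}E(|\eta_1|^3\mid\underline Y_1=\underline x)<\infty$. Then there is $c>0$ such that, for all bandwidths in $(0,c]$, all integers $1\le r\le cTH$ and every pairing,*

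$$P\big(\Delta_T\ge c\sqrt{rTV_j}\big)\ge\tfrac12\,7^{-r}.$$

**3.2. Consequences.** Let $\int K=1$, $\max_ih_i\to0$ and $TH/\log T\to\infty$. Some $j\le l_d$ satisfies $V_j=V$ for infinitely many $T$. Take the corresponding process (3.1) and $r=\lfloor(\lambda/4)\log T\rfloor$, so that $7^{-r}\ge T^{-\lambda/2}$. Theorem 3.1 then excludes

$$\Delta_T=\tilde O(\alpha_T,T^{-\lambda})\qquad\text{with}\qquad\alpha_T=o\big(\sqrt{TV\log T}\big).$$

If in addition $TV\ge(\log T)^{13}$, the first term of (1.2) dominates. In this range, $\sqrt{TV\log T}$ is the exact worst-case order in the $\tilde O$ sense for bounded errors under (A1) to (A3). Individual processes may admit closer pairings.

For a common bandwidth $h$, let $\nu=\max_j\#\mathcal P_j$. Then $V=h^{2d-\nu}$, and the first term of (1.2), divided by $\sqrt{TH}$, equals

$$h^{(d-\nu)/2}\sqrt{\log T}.$$

We have $\nu=d-1$ precisely when the lags form an arithmetic progression. Indeed, $\#\mathcal P_j=d-1$ gives an increasing injection of $\{1,\dots,d-1\}$ into $\{2,\dots,d\}$, which forces $l_{i+1}=l_i+j$. So the power $\sqrt h$ in (1.1) is the correct one only for equally spaced lags.

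As an example, take the lags $1,2,12$, bounded errors and $h=T^{-1/7}$. Apart from logarithms, the first term in brackets in (1.1) is $T^{-1/14}$, and Neumann's proof gives $T^{-4/91}$ for the second. The optimal relative error is $T^{-1/7}\sqrt{\log T}$.

For supremum-type tests, Neumann works with an accuracy of $o(\sqrt{TH/\log T})$. He attains it when $h_d=o((\log T)^{-3})$ and $TH$ grows at least like a power of $T$. For bounded errors, Theorem 2.1 attains it when $V/H=o((\log T)^{-2})$ and $TH/(\log T)^{15}\to\infty$.

## APPENDIX

We use three standard facts.

* *Gluing* (Berkes and Philipp, 1979, Lemma A1). On Euclidean spaces, a pairing of $P_1$ with $P_2$ and a pairing of $P_2$ with $P_3$ can be realized jointly.
* *Berbee's lemma* (Berbee, 1979). If the $\beta$-coefficient between random vectors $W$ and $W'$ is $b$, then an enlarged space carries a copy of $W'$ that is independent of $W$ and differs from $W'$ with probability $b$. By iteration, blocks of a mixing sequence at distances at least $L$ can be replaced by independent copies, each differing from its original with probability at most $\beta(L)$.
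* *Hypercontractivity* (Janson, 1997, Chapter 5). An element $W$ of the Gaussian chaos of order $r$ satisfies $\|W\|_p\le p^{r/2}\|W\|_2$ for $p\ge2$.

**Proof of Proposition 2.1.** By scaling, let $R=1$. In this proof $\beta$ refers to $\{\xi_t\}$. Choose an integer $1\le L\le C(\log T)^2$ with $\beta(L)\le T^{-2p}$, and put $u_0=4pL^2$. Let $P_n$ be the law of $S_n$, let $\Sigma_n$ be its covariance matrix, and let $\mathcal N(\Sigma)$ be the centered normal law with covariance $\Sigma$.

We write $P\approx Q$ *at cost* $\varphi(\theta)$ if there is a pairing $(W,W')$ of $P$ and $Q$ with $\|\langle\theta,W-W'\rangle\|_p\le\varphi(\theta)$ for all $\theta$. By gluing, costs add along a chain. Convolving both sides with the same law does not increase the cost.

(i) *A conditional expectation*

Fix $1\le n\le k\le T$ and write $S=S_n$, $\Sigma=\Sigma_n$. Let $N$ be standard normal in $\mathbb R^D$ and independent of $\{\xi_t\}$. For $u\ge u_0$, put

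$$M_u=k\Gamma+uI,\qquad F_u=S+M_u^{1/2}N,\qquad g_u(x)=E\big(S-\Sigma M_u^{-1/2}N\mid F_u=x\big).$$

We claim that, for all $a\in\mathbb R^D$,

$$\|\langle a,g_u(F_u)\rangle\|_p\le CpL^2u^{-1/2}\sigma,\qquad\text{where }\sigma=|M_u^{1/2}a|. \tag{A.1}$$

For $1\le t\le n$, define

$$\alpha_t=\langle a,\xi_t\rangle,\qquad \Xi_t=\sum_{1\le s\le n,\ |s-t|<L}\xi_s,\qquad\bar\alpha_t=E(\alpha_t\mid S-\Xi_t),$$

$$y_t=M_u^{-1/2}\Xi_t,\qquad\Lambda_t=\exp\big(-\langle y_t,N\rangle-|y_t|^2/2\big).$$

Let $\kappa=2L/\sqrt u$. Since $E\Xi_t\Xi_t^\top\preceq4L^2\Gamma$ and $n\le k$, we have

$$|y_t|\le\kappa\le p^{-1/2},\qquad\sum_tEy_ty_t^\top\preceq4L^2I,\qquad\sum_tE\alpha_t^2+p|a|^2\le\sigma^2. \tag{A.2}$$

Given the $\xi$'s, $\Lambda_t$ is the likelihood ratio for a shift of $N$ by $-y_t$. Therefore, for bounded measurable $f$,

$$E\big[(\alpha_t-\bar\alpha_t)\Lambda_tf(F_u)\big]=E\big[(\alpha_t-\bar\alpha_t)f(S-\Xi_t+M_u^{1/2}N)\big]=0.$$

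It follows that $\langle a,g_u(F_u)\rangle=E(W_1+W_2+W_3\mid F_u)$, where

$$\begin{aligned}
W_1&=\sum_t\big\{\alpha_t(1-\Lambda_t)-E[\alpha_t(1-\Lambda_t)\mid N]\big\},\\
W_2&=\sum_tE\big[\alpha_t(1-\Lambda_t-\langle y_t,N\rangle)\mid N\big],\\
W_3&=\sum_t\bar\alpha_t\Lambda_t-\sum_t\big\langle E[\bar\alpha_t(S-\Xi_t)],M_u^{-1/2}N\big\rangle .
\end{aligned}$$

Let $\mathsf H_r$ be the Hermite tensors. They satisfy $\|\langle B,\mathsf H_r(N)\rangle\|_2=\sqrt{r!}\,|B|$ for symmetric tensors $B$, and

$$\Lambda_t=\sum_{r\ge0}\frac{(-1)^r}{r!}\langle y_t^{\otimes r},\mathsf H_r(N)\rangle .$$

Hypercontractivity shows that, conditionally on the $\xi$'s,

$$\|1-\Lambda_t\|_p\le\sum_{r\ge1}\frac{(\sqrt p\,\kappa)^r}{\sqrt{r!}}\le C\sqrt p\,\kappa\le C. \tag{A.3}$$

*The term $W_1$.* Split the indices into residue classes modulo $3L$. Within each class, replace the blocks $(\xi_s)_{|s-t|<L}$ by independent copies, independently of $N$. By (A.3), these replacements change $W_1$ by at most $CT\beta(L)^{1/p}|a|\le C|a|$ in $L_p$.

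For one class, apply symmetrization and Khintchine's inequality given $N$. Then apply Minkowski's inequality and (A.3) given the blocks. The $L_p$-norm of the sum over the class is at most

$$2\sqrt p\,\Big\|\sum\alpha_t^2(1-\Lambda_t)^2\Big\|_{p/2}^{1/2}\le Cp\kappa\Big\|\sum\alpha_t^2\Big\|_{p/2}^{1/2}.$$

The $\alpha_t^2$ are now independent with values in $[0,|a|^2]$, so $E\exp(\sum\alpha_t^2/|a|^2)\le\exp(2\sum E\alpha_t^2/|a|^2)$. This gives

$$\Big\|\sum\alpha_t^2\Big\|_{p/2}\le C\Big(\sum E\alpha_t^2+p|a|^2\Big)\le C\sigma^2.$$

Summing over the classes, we obtain $\|W_1\|_p\le CLp\kappa\sigma+C|a|$.

*The term $W_2$.* We have

$$W_2=-\sum_{r\ge2}\frac{(-1)^r}{r!}\langle B_r,\mathsf H_r(N)\rangle,\qquad B_r=\sum_tE\alpha_ty_t^{\otimes r}.$$

Regard a tensor $B$ of norm one as a linear map from $\mathbb R^D$ to $(\mathbb R^D)^{\otimes(r-1)}$. By the Cauchy–Schwarz inequality and (A.2),

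$$|\langle B,B_r\rangle|\le\sigma\kappa^{r-1}\Big(\sum_tE|By_t|^2\Big)^{1/2}\le2L\sigma\kappa^{r-1}.$$

Hence

$$\|W_2\|_p\le2L\sigma\sum_{r\ge2}\frac{p^{r/2}\kappa^{r-1}}{\sqrt{r!}}\le CLp\kappa\sigma.$$

*The term $W_3$.* The joint law of $(\xi_s)_{s\le t-L}$, $\xi_t$ and $(\xi_s)_{s\ge t+L}$ is within $2\beta(L)$ of the product of the three marginals in total variation. So the $\beta$-coefficient between $\xi_t$ and $S-\Xi_t$ is at most $3\beta(L)$, and $E|\bar\alpha_t|\le6\beta(L)|a|$. Since also $|\bar\alpha_t|\le|a|$,

$$\|W_3\|_p\le CT\beta(L)^{1/p}|a|+6T^2\beta(L)\sqrt{p/u}\,|a|\le C|a|.$$

As $|a|\le u^{-1/2}\sigma$, the three bounds prove (A.1). We also record the crude bound

$$\|\langle a,g_u(F_u)\rangle\|_p\le2T^2|a|, \tag{A.4}$$

which follows from $|S|\le T$, $\Sigma\preceq T^2I$ and $u\ge p$.

(ii) *Transport to a normal law*

The density $f_u$ of $F_u$ solves the heat equation. Equivalently, $\partial_uf_u+\operatorname{div}(f_ub_u)=0$, where

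$$b_u(x)=-\tfrac12\nabla\log f_u(x)=\tfrac12E(M_u^{-1/2}N\mid F_u=x).$$

This field is smooth, with Jacobian $\frac12M_u^{-1}[I-\operatorname{Cov}(S\mid F_u=x)M_u^{-1}]$. The Jacobian is bounded because $S$ is bounded. Thus the equation $\dot x_u=b_u(x_u)$, $x_{u_0}=F_{u_0}$, has a global solution, and $x_u$ has density $f_u$.

Put $Q_u=M_u+\Sigma$. These matrices commute with each other, and differentiation gives

$$\frac d{du}\big(Q_u^{-1/2}x_u\big)=\tfrac12Q_u^{-3/2}\big(2Q_ub_u(x_u)-x_u\big)=-\tfrac12Q_u^{-3/2}g_u(x_u).$$

By (A.4), $Q_u^{-1/2}x_u$ converges in $L_p$ as $u\to\infty$. Its limit $N'$ is standard normal, since $Q_u^{-1/2}F_u\to N$. With $a_u=Q_u^{-3/2}Q_{u_0}^{1/2}\theta$, we obtain

$$\big\|\langle\theta,F_{u_0}-Q_{u_0}^{1/2}N'\rangle\big\|_p\le\frac12\int_{u_0}^\infty\|\langle a_u,g_u(F_u)\rangle\|_p\,du.$$

Now

$$|M_u^{1/2}a_u|\le|Q_u^{1/2}a_u|=|Q_u^{-1}Q_{u_0}^{1/2}\theta|\le u^{-1/2}|\theta|.$$

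By (A.1), the integral over $[u_0,u_0T^6]$ is at most $CpL^2(\log T)|\theta|$. On the remaining range, use (A.4) and $|a_u|\le u^{-3/2}(2T^2+u_0)^{1/2}|\theta|$. That part of the integral is at most $C|\theta|$. We have shown, for $n\le k\le T$, that

$$P_n*\mathcal N(k\Gamma+u_0I)\approx\mathcal N(\Sigma_n+k\Gamma+u_0I)\quad\text{at cost }CpL^2(\log T)|\theta|. \tag{A.5}$$

(iii) *Change of the covariance*

Let $\zeta=\sum_{1\le j<n}(1-j/n)\zeta_j$. By (2.4),

$$\Sigma_n+nE\zeta\zeta^\top=nE(\xi_0+\zeta)(\xi_0+\zeta)^\top .$$

The normal law with this covariance arises from $\mathcal N(\Sigma_n)$ by adding an independent vector with law $\mathcal N(nE\zeta\zeta^\top)$. It is also the law of $G_0+G_1$, where $(G_0,G_1)$ is centered normal and its covariance is $n$ times the second moment matrix of $(\xi_0,\zeta)$. Since $G_0\sim\mathcal N(n\Gamma)$ and $G_1\sim\mathcal N(nE\zeta\zeta^\top)$,

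$$\mathcal N(\Sigma_n)\approx\mathcal N(n\Gamma)\quad\text{at cost }2\sqrt{pn}\,\rho(\theta). \tag{A.6}$$

(iv) *Halving the sample*

We construct recursively a cost $\varphi_n$ at which $P_n*\mathcal N(u_0I)\approx\mathcal N(n\Gamma+u_0I)$. For $n=1$ we can take $\varphi_1(\theta)=(1+\sqrt p)|\theta|$.

Let $2\le n\le T$ and $k=\lceil n/2\rceil$. Delete the terms with $k-L<t\le k$ from $S_n$, apply Berbee's lemma to the two remaining parts, and restore the deleted terms to the first part. This shows that $P_n\approx P_k*P_{n-k}$ at cost $[2L+2T\beta(L)^{1/p}]|\theta|$. Using next the recursion, then (A.5), and then (A.6), we get

$$\begin{aligned}
P_n*\mathcal N(u_0I)&\approx P_{n-k}*P_k*\mathcal N(u_0I)\approx P_{n-k}*\mathcal N(k\Gamma+u_0I)\\
&\approx\mathcal N(\Sigma_{n-k}+k\Gamma+u_0I)\approx\mathcal N(n\Gamma+u_0I).
\end{aligned}$$

We may therefore take

$$\varphi_n(\theta)=\varphi_k(\theta)+CpL^2(\log T)|\theta|+2\sqrt{pn}\,\rho(\theta).$$

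There are $O(\log T)$ steps from $T$ down to $1$, so

$$\varphi_T(\theta)\le CpL^2(\log T)^2|\theta|+C\sqrt{pT}\,\rho(\theta).$$

Removing $\mathcal N(u_0I)$ on both sides costs $2\sqrt{pu_0}\,|\theta|=4pL|\theta|$. Since $pL^2\le C(\log T)^5$, the proposition follows. □

**Proof of Lemma 2.1.** Let $\Upsilon$ denote the right-hand side of (2.4), and let $b\in E_A$. The spaces $E_B$ are orthogonal, so the Cauchy–Schwarz inequality gives

$$\begin{aligned}
|E\xi_j\langle\xi_0,b\rangle|^2&=\sum_B\big|E[\xi_j\langle\xi_0,b\rangle I(\underline X_0\in A,\underline X_j\in B)]\big|^2\\
&\le\omega_j\sum_BE[\langle\xi_0,b\rangle^2I(\underline X_j\in B)]=\omega_j|\Gamma^{1/2}b|^2 .
\end{aligned}$$

The same holds with the indices $0$ and $j$ interchanged. Hence

$$|\Upsilon b|\le2\sqrt{\omega_j}\,|\Gamma^{1/2}b|\qquad(b\in E_A). \tag{A.7}$$

The symmetric matrix $\Upsilon$ vanishes on the null space of $\Gamma$. Therefore the integral

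$$\Psi=\int_0^\infty e^{-s\Gamma}\,\Upsilon\, e^{-s\Gamma}\,ds$$

converges, and $\Psi\Gamma+\Gamma\Psi=\Upsilon$. Thus $\zeta_j=\Psi\xi_0$ is a corrector, and $\|\langle\theta,\zeta_j\rangle\|_2=|\Gamma^{1/2}\Psi\theta|$.

Let $\theta\in E_A$. Since $\Gamma$ leaves $E_A$ invariant, (A.7) applies to $e^{-s\Gamma}\theta$. For every unit vector $v$,

$$|\langle v,\Gamma^{1/2}\Psi\theta\rangle|\le2\sqrt{\omega_j}\int_0^\infty|\Gamma^{1/2}e^{-s\Gamma}v|\,|\Gamma^{1/2}e^{-s\Gamma}\theta|\,ds\le\sqrt{\omega_j}\,|\theta|.$$

The last step uses the Cauchy–Schwarz inequality and the bound $\int_0^\infty|\Gamma^{1/2}e^{-s\Gamma}z|^2ds\le|z|^2/2$, valid for all $z$. □

**Proof of Lemma 2.2.** If $\beta(j)=0$, take $\zeta_j=0$. Otherwise put $M=\beta(j)^{-1/10}$ and $\bar e_t=e_tI(|e_t|\le M)$.

(i) *An exceptional set*

Since $j\ge l_d$, the vector $Z_j$ is a function of $X_0,\dots,X_j$. By (A2)(i), $\underline X_0$ has a conditional density $f(\underline x\mid z)\le C$ given $Z_j=z$. Define

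$$k(\underline x,z)=f(\underline x\mid z)\,E(\bar e_0\mid\underline X_0=\underline x,Z_j=z),\qquad\phi(\underline x,z)=k(\underline x,z)-Ek(\underline x,Z_j),$$

and let $s(\underline x)=\|\phi(\underline x,Z_j)\|_2$. Clearly $|\phi|\le CM$.

Let $g=\operatorname{sign}\phi$, and let $Z^*$ be a copy of $Z_j$ independent of $Z_0$. Then

$$\int E|\phi(\underline x,Z_j)|\,d\underline x=E\bar e_0g(\underline X_0,Z_j)-E\bar e_0g(\underline X_0,Z^*)\le2M\beta(j).$$

Consequently $\int s^2\le CM^2\beta(j)$.

Let $\gamma$ be the Lebesgue density of the measure $B\mapsto E[e_0^2I(\underline X_0\in B)]$. Jensen's inequality and $f\le C$ give $s(\underline x)^2\le Ek(\underline x,Z_j)^2\le C\gamma(\underline x)$ almost everywhere. For the set $\mathcal B=\{s>1/M\}$, it follows that

$$\int_{\mathcal B}\frac1\gamma\le C\int_{\mathcal B}\frac1{s^2}\le CM^4\int s^2\le CM^{-4}. \tag{A.8}$$

(ii) *The corrector*

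Put $b(\underline x)=E[\phi(\underline x,Z_j)\xi_j]$. Since $E\xi_j=0$,

$$E\xi_0\xi_j^\top=E\big[\Phi(\underline X_0)(e_0-\bar e_0)\xi_j^\top\big]+\int_{\mathcal B^c}\Phi\, b^\top+\int_{\mathcal B}\Phi\, b^\top. \tag{A.9}$$

Define

$$\begin{aligned}
\zeta^{(1)}&=E\big[\Phi(\underline X_{-j})(e_{-j}-\bar e_{-j})\mid Z_0\big],\\
\zeta^{(2)}&=\int_{\mathcal B^c}\Phi(\underline x)\phi(\underline x,Z_0)\,d\underline x,\\
\zeta^{(3)}&=I(\underline X_0\in\mathcal B)\,e_0\,b(\underline X_0)/\gamma(\underline X_0).
\end{aligned}$$

The three terms in (A.9) equal $E\zeta^{(1)}\xi_0^\top$, $E\zeta^{(2)}\xi_0^\top$ and $E\xi_0\zeta^{(3)\top}$, respectively. Adding transposes shows that $\zeta_j=\zeta^{(1)}+\zeta^{(2)}+\zeta^{(3)}$ is a corrector.

Let $\theta\in E_A$ be a unit vector, so that $|\langle\theta,\Phi\rangle|\le CI_A$. The conditional Cauchy–Schwarz inequality yields

$$\|\langle\theta,\zeta^{(1)}\rangle\|_2^2\le CH\,E[e_0^2I(|e_0|>M,\underline X_0\in A)]\le CH^2M^{2-q}.$$

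Minkowski's inequality yields $\|\langle\theta,\zeta^{(2)}\rangle\|_2\le CH/M$. Finally,

$$|\langle\theta,b(\underline x)\rangle|\le CM\,E[|e_0|I(\underline X_0\in A)]\le CMH,$$

so (A.8) gives $\|\langle\theta,\zeta^{(3)}\rangle\|_2\le CMH(\int_{\mathcal B}1/\gamma)^{1/2}\le CH/M$. The three estimates prove the lemma. □

**Proof of Theorem 2.1.** We may assume that $\chi=\chi_T(\tau)\le1$. The estimates in steps (i) and (ii) hold under every pairing.

(i) *Truncation*

Start from $\varepsilon_tI(|\varepsilon_t|\le\tau)$. If its conditional mean given $\underline X_t$ is positive, multiply its positive part by the factor in $[0,1]$, depending on $\underline X_t$, that makes this mean zero. If the mean is negative, treat the negative part in the same way. Call the result $e_t$.

Then $E(e_t\mid\underline X_t)=0$ and $|e_t|\le\min\{|\varepsilon_t|,\tau\}$. In particular, $e_t$ inherits (A2)(ii) and (iii). The shrinkage changes the variable by at most $E[|\varepsilon_0|I(|\varepsilon_0|>\tau)]$ in $L_1$. Therefore

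$$E|\varepsilon_0-e_0|\le2\tau\chi/T,\qquad E(\varepsilon_0^2-e_0^2)\le3\tau^2\chi/T. \tag{A.10}$$

Define $\tilde e_t$ from $(\underline Y_t,\eta_t)$ in the same manner. By Markov's inequality, replacing $\varepsilon_t,\eta_t$ by $e_t,\tilde e_t$ changes $\Delta_T$ by at most $C\tau$, except on an event of probability at most $4\chi$.

(ii) *Reduction to finitely many sums*

By (A3), restricting $\underline x$ to the lattice $\prod_i(h_i/T)\mathbb Z$ changes the supremum by at most $C\tau$.

Call a cell $A$ *heavy* if $P(\underline X_0\in A)\ge T^{-\lambda-2}$, and *light* otherwise. The probability that $\underline X_s$ and $\underline X_t$ lie in the same light cell is at most $T^{-\lambda-2}+\beta(|t-s|)$. Sum this over the pairs with $|t-s|\ge C\log T$. With probability at least $1-CT^{-\lambda}$, no light cell contains more than $C\log T$ of the $\underline X_t$. The same is true for the $\underline Y_t$.

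The support of $w(\underline x,\cdot)$ meets a bounded number of cells. On the above event, discarding the observations in light cells therefore changes each sum by at most $C\tau\log T$. It remains to consider the set $\mathcal X$ of lattice points for which this support meets a heavy cell. There are at most $CT^{\lambda+2+d}$ such points.

(iii) *Representation as linear functionals*

In the Hilbert space $\mathcal H=\mathbb R\oplus L_2[0,1]$, every Lipschitz function $g$ on $[0,1]$ satisfies

$$g(v)=\big\langle(g(0),g'),(1,I_{[0,v]})\big\rangle .$$

Let $A=\prod_i[k_ih_i,(k_i+1)h_i)$ be heavy. Apply this identity to $g_i(v)=K(x_i/h_i-k_i-v)$ and take tensor products. For $\underline y\in A$, we get

$$w(\underline x,\underline y)=\Big\langle\theta_{\underline x,A},\ \bigotimes_i(1,I_{[0,\,y_i/h_i-k_i]})\Big\rangle,\qquad\theta_{\underline x,A}=\bigotimes_i(g_i(0),g_i').$$

Here $|\theta_{\underline x,A}|\le C$, and for each $\underline x$ only a bounded number of these vectors are nonzero.

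Let $E_A$ be the finite-dimensional span of $\{\theta_{\underline x,A}:\underline x\in\mathcal X\}$. For $\underline y\in A$, let $\Phi(\underline y)$ be the orthogonal projection of $\bigotimes_i(1,I_{[0,\,y_i/h_i-k_i]})$ onto $E_A$. On light cells put $\Phi=0$ and $E_A=\{0\}$. Identify the orthogonal direct sum of the $E_A$ with $\mathbb R^D$. Then $\xi_t=\Phi(\underline X_t)e_t$ satisfies (2.5).

Put $\tilde\xi_t=\Phi(\underline Y_t)\tilde e_t$, $\tilde S_T=\sum_t\tilde\xi_t$ and $\theta_{\underline x}=\sum_A\theta_{\underline x,A}$. The quantity left to be bounded is

$$\max_{\underline x\in\mathcal X}|\langle\theta_{\underline x},S_T-\tilde S_T\rangle|.$$

(iv) *The pairing*

For $j<l_d$, condition (A2)(iii) and the volume bound of Subsection 2.1 give $\omega_j\le CV_j$. Use Lemma 2.1 for these $j$ and Lemma 2.2 for $j\ge l_d$. Since $H\le\sqrt V$, we obtain

$$\rho(\theta_{\underline x})\le C\sqrt V\qquad(\underline x\in\mathcal X). \tag{A.11}$$

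Let $p=(2\lambda+d+2)\log T$ and $R=2^{d/2}\tau$. Proposition 2.1 pairs $S_T$ with a normal vector $G$. Applied with zero correctors, it also pairs $\tilde S_T$ with a normal vector $\tilde G$.

To pair $G$ with $\tilde G$, let $\varsigma(\underline x)$ and $\tilde\varsigma(\underline x)$ be the conditional standard deviations of $e_0$ and $\tilde e_1$ at the design point $\underline x$. By (2.1) and (A.10),

$$E(\varsigma-\tilde\varsigma)^2(\underline X_0)\le E|\varsigma^2-\tilde\varsigma^2|(\underline X_0)\le6\tau^2/T.$$

Take $(G,\tilde G)$ jointly normal, with covariance equal to $T$ times the second moment matrix of $(\Phi\varsigma,\Phi\tilde\varsigma)(\underline X_0)$. The marginals are the required ones, and $\|\langle\theta_{\underline x},G-\tilde G\rangle\|_p\le C\sqrt p\,\tau$.

Glue these three pairings, and attach the two samples to $S_T$ and $\tilde S_T$ by gluing as well. Then

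$$\|\langle\theta_{\underline x},S_T-\tilde S_T\rangle\|_p\le C\big[\sqrt{TV\log T}+\tau(\log T)^7\big]\qquad(\underline x\in\mathcal X).$$

By Markov's inequality, $P(|W|>3\|W\|_p)\le3^{-p}$ for any $W$. Since $3^{-p}\,\#\mathcal X\le CT^{-\lambda}$, a union bound proves (2.6). □

**Proof of Proposition 2.2.** In the preceding proof, (A2) was needed only for (A.11).

(a) The variable $e_t/\tau$ is bounded by one. By (A2)(i), it satisfies (ii) and (iii) with constants independent of $\tau$. Applying the two lemmas to $\xi_t/\tau$ gives $\rho(\theta_{\underline x})\le C\tau\sqrt V$.

(b) For $j<l_d$, use $\zeta_j=E(\xi_{-j}\mid Z_0)$. The last coordinate of $\underline X_{-j}$ precedes all coordinates of $Z_0$, so $P(\underline X_{-j}\in A\mid Z_0)\le Ch_d$. For a unit vector $\theta\in E_A$, the conditional Cauchy–Schwarz inequality gives

$$\|\langle\theta,\zeta_j\rangle\|_2^2\le Ch_d\,E[e_0^2I(\underline X_0\in A)]\le CHh_d.$$

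Lemma 2.2 covers $j\ge l_d$, and $H^2\le Hh_d$.

(c) Use Lemma 2.1 for $j\le C'\log T$. These distances contribute at most $C(\sqrt V+H\log T)$ to $\rho(\theta_{\underline x})$. For larger $j$, use $\zeta_j=E(\xi_{-j}\mid Z_0)$. Then $\langle\theta_{\underline x},\zeta_j\rangle$ is bounded by $C\tau$ and has $L_1$-norm at most $C\tau\beta(j)$. Its $L_2$-norm is thus at most $C\tau\sqrt{\beta(j)}$. For large $C'$ these norms sum to at most $C\tau/T$, and their contribution is absorbed by the second term in (2.6). □

**Proof of Theorem 3.1.** Write $\mu=\mu_j$ and $K_h=h^{-1}K(\cdot/h)$, and note that $\mu\ge H$. Let $a>13$, and let the bandwidths be so small that each $K_{h_i}$ vanishes outside $[-1/4,1/4]$. The constants $C$, $C_1$, $c_0$ and $c_1$ below do not depend on $a$.

(i) *A linear combination of kernel sums*

Every value $y$ of $X_t$ has a unique representation

$$y=z+u(y),\qquad z=as+4s'(y)+2s''(y),$$

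with signs $s,s'(y),s''(y)$ and $|u(y)|\le1/2$. The eight possible centers $z$ are at least $4$ apart.

For $(i,k)\in\mathcal P_j$, define

$$f_{ik}(u)=\int K_{h_i}(v-u)K_{h_k}(-v)\,dv=\int K_{h_k}(v-u)K_{h_i}(-v)\,dv. \tag{A.12}$$

This function has integral one and is bounded by $C/\max\{h_i,h_k\}$. It is supported in a subinterval of $[-1/2,1/2]$ of length at most $C\max\{h_i,h_k\}$. Hence $Ef_{ik}(U_0)^2$ lies between two positive multiples of $1/\max\{h_i,h_k\}$.

On the support of $\underline X_0$, put

$$\psi(\underline y)=s'(y_d)\prod_{(i,k)\in\mathcal P_j}f_{ik}(u(y_i))-s''(y_1)\prod_{(i,k)\in\mathcal P_j}f_{ik}(u(y_k)).$$

Each of the two terms is a product of $d$ functions of one coordinate. The factor belonging to coordinate $n$ has the form $b(z)g(u)$ with $|b|=1$. Here $g$ is either the constant one or a function (A.12) having $n$ as one of its indices.

In both cases $g(u)=\int K_{h_n}(v-u)\,\vartheta(dv)$ for $|u|\le1/2$, where $\vartheta$ is a signed measure on $[-1,1]$ of total variation at most $C$. For $g=1$, take Lebesgue measure. Translate $\vartheta$ to each center $z$, multiply by $b(z)$, and add. Since the centers are well separated, this represents the factor as an integral of $K_{h_n}(x-y_n)$ over $x$. Taking products, we obtain

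$$\psi(\underline y)=\int w(\underline x,\underline y)\,\Theta(d\underline x),$$

where the signed measure $\Theta$ has total variation at most $C/H$.

Put $J=\sum_t\psi(\underline X_t)\varepsilon_t$ and $\tilde J=\sum_t\psi(\underline Y_t)\eta_t$. Under every pairing,

$$|J-\tilde J|\le C\Delta_T/H. \tag{A.13}$$

By (3.1), $s'(X_{t-l_d})=s_{t+j}$ and $s''(X_{t-l_1})=s_{t-j}$. The two terms of $\psi(\underline X_t)$ are therefore orthogonal, and

$$|\psi|\le C/\mu,\qquad c_0/\mu\le E\psi(\underline X_0)^2\le C/\mu. \tag{A.14}$$

(ii) *The time series*

The variable $X_{t-l_i}$ involves the signs with indices $t-l_i$, $t-l_i+l_d+j$ and $t-l_i+l_1-j$. None of these equals $t$, so $s_t$ is independent of $\underline X_t$. It follows that

$$\varepsilon_t=as_t+\varepsilon_t',\qquad|\varepsilon_t'|\le13,\qquad E(\varepsilon_t'\mid\underline X_t)=0.$$

Let $D_t=s_ts_{t+j}\prod_{\mathcal P_j}f_{ik}(U_{t-l_i})$. Since $l_k=l_i+j$ on $\mathcal P_j$, we have $\psi(\underline X_t)s_t=D_t-D_{t-j}$. Summing over $t$ gives

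$$|J|\le\frac{Ca}\mu+\Big|\sum_{t=1}^T\psi(\underline X_t)\varepsilon_t'\Big|.$$

The last sum has centered, finitely dependent terms, and the range of dependence does not involve $a$. By (A.14), these terms and their variances are bounded by $C/\mu$. Split the sum into a bounded number of sums of independent terms and apply Bernstein's inequality. For $1\le r\le T\mu$ and a suitable $C_1$,

$$P\Big(\Big|\sum_t\psi(\underline X_t)\varepsilon_t'\Big|>C_1\sqrt{rT/\mu}\Big)\le\tfrac12\,7^{-r}.$$

The condition $1\le r\le cTH$ implies $T\mu\ge1/c$. If $c$ is small enough in terms of $a$, then $Ca/\mu\le\sqrt{rT/\mu}$. Thus

$$P\big(|J|>(C_1+1)\sqrt{rT/\mu}\big)\le\tfrac12\,7^{-r}. \tag{A.15}$$

(iii) *The regression model*

The summands of $\tilde J$ are i.i.d. and centered. By (2.1) and (A.14), their variance is at least $(a-13)^2c_0/\mu$. Split them into $r$ groups, each of size at least $T/(2r)$.

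By (A.14) and the condition on third moments, the Lyapunov ratio of each group is at most a constant times $\sqrt{r/(T\mu)}\le\sqrt c$. A standard normal variable exceeds one with probability greater than $1/7$. For small $c$, the Berry–Esseen theorem therefore shows that each group sum exceeds its standard deviation with probability at least $1/7$. The groups are independent, so with $c_1=\sqrt{c_0/2}$,

$$P\big(\tilde J\ge c_1(a-13)\sqrt{rT/\mu}\big)\ge7^{-r}. \tag{A.16}$$

(iv) *Conclusion*

Choose $a$ with $c_1(a-13)\ge C_1+2$, and then choose $c$ as required above. By (A.15) and (A.16), every pairing satisfies

$$P\big(|J-\tilde J|\ge\sqrt{rT/\mu}\big)\ge\tfrac12\,7^{-r}.$$

On this event, (A.13) gives $\Delta_T\ge C^{-1}H\sqrt{rT/\mu}=C^{-1}\sqrt{rTV_j}$. Decreasing $c$ if necessary completes the proof. □
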